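# Alternating proximal gradient descent for nonconvex problems with nonsmooth aligned coupling terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nikolova and Tan proved that bounded sequences of their Alternating Structure-Adapted Proximal gradient descent algorithm (ASAP) converge under the Kurdyka-Łojasiewicz (KŁ) property, provided that a partial gradient of the coupling term is locally Lipschitz in the other blocks. Later extensions keep a Lipschitz hypothesis of this kind. We replace it by a condition, called alignment, which implies neither differentiability nor continuity. It holds for joint total variation, for $\ell_p$ group penalties across blocks, for $\beta$-divergences of nonnegative factorizations, and for all smooth functions of bounded definable features of the blocks. For a definable aligned objective, every two-block ASAP sequence with a cluster point has finite length. The algorithm is unchanged and the KŁ exponent is unrestricted. We extend the result to any number of blocks, for randomly shuffled updates and, under a weak convexity hypothesis, for cyclic updates. Two semialgebraic examples show that neither alignment nor this additional hypothesis can be omitted.

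**Keywords** Alternating minimization, Block coordinate descent, Global convergence, Kurdyka-Łojasiewicz property, Nonsmooth coupling, O-minimal structures

## 1 Introduction

Many estimation problems in imaging and data analysis take the form

$$\text{minimize}_z\quad J(z)=\sum_{i=1}^N F_i(z_i)+H(z_1,\dots,z_N).\tag{1}$$

The regularizers $F_i$ are smooth, and the coupling term $H$ may take the value $+\infty$. When $N=2$ we write $z=(x,y)$ and $J=F(x)+G(y)+H(x,y)$. We study the convergence of alternating proximal iterates when the nonseparable part of $H$ is singular.

### 1.1 The ASAP scheme and its convergence theorem

The algorithm of Nikolova and Tan [16] reads

$$\begin{aligned}
x^k&\in\arg\min_x\Big\{\langle x,\nabla F(x^{k-1})\rangle+H(x,y^{k-1})+\tfrac1{2\tau_1}\|x-x^{k-1}\|^2\Big\},\\
y^k&\in\arg\min_y\Big\{\langle y,\nabla G(y^{k-1})\rangle+H(x^{k},y)+\tfrac1{2\tau_2}\|y-y^{k-1}\|^2\Big\}.
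\end{aligned}\tag{2}$$

In [16], $H$ is biconvex and is the sum of a differentiable function $\widetilde H$ and the indicator of a product of closed convex sets. It is also assumed that, on each bounded set,

$$\|\nabla_x\widetilde H(x,y)-\nabla_x\widetilde H(x,y')\|\le \xi\|y-y'\|.\tag{H}$$

The main result [16, Theorem 3] says that a bounded sequence has finite length and converges to a critical point if $J$ has the KŁ property at a cluster point. Its $N$-block version [16, Theorem 4] uses the analogous condition (H′): each $\nabla_{z_i}\widetilde H$ is Lipschitz on bounded sets with respect to the blocks $j>i$.

The $x$-update gives information at $(x^k,y^{k-1})$, and the $y$-update gives information at $(x^k,y^k)$. Condition (H) transports the former to the latter point, which yields the subgradient bound required by the convergence theorem of Attouch, Bolte and Svaiter [3].

### 1.2 Related work

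The KŁ analyses in [2, 7, 20], and the recent study of rates [5], assume that the nonseparable part of the objective has a locally Lipschitz gradient. Nikolova and Tan [17] later admitted nonconvex and nonsmooth couplings. For convergence of the whole sequence, they still require $H$ to split into a function of one block and a term satisfying (H).

The closest work known to us is that of Gao, Cui, Zhang and Han [12]. They replace this splitting by the Aubin property, a set-valued Lipschitz condition, for the partial subdifferentials of $H$. Tseng [19] treats general nonsmooth objectives, with conclusions about cluster points.

**Remark 1.** Simple couplings violate these Lipschitz conditions. Let $H(x,y)=(x^2+y^2)^{p/2}$ with $0<p<2$. Then
$$H(t,0)+H(0,t)-H(0,0)-H(t,t)=(2-2^{p/2})\,t^p .$$
Condition (H) would make this quantity $O(t^2)$, even after separable terms are removed. For $p=1$, the set $\partial_xH(0,y)$ is $[-1,1]$ at $y=0$ and $\{0\}$ elsewhere, so the Aubin property fails too.

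Our proofs use several earlier ideas. Working along a definable curve of worst points goes back to Kurdyka [14]. The special role of two blocks was exploited by Grippo and Sciandrone [13] and by Beck [4], and Powell [18] showed what can go wrong with three. For $N=2$, the quantity (3) below is the cross-difference used by Léger and Aubin-Frankowski [15]. A KŁ inequality in transformed variables is used for Bregman methods in [8]. For random updates we follow [21] in combining a pathwise KŁ estimate with a conditional summability argument.

### 1.3 Motivation and main results

An ASAP update minimizes exactly with respect to $H$. The decrease it achieves can therefore be compared with that of any trial move in the same block, and no subgradient bound is needed. What must be controlled is the difference between moving the blocks separately and moving them together. Alignment (Definition 1) asks for such control only along definable curves, and in a freely chosen definable metric.

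For objectives that are aligned and definable on bounded sets, we prove the following.

- With two blocks, every ASAP sequence that has a cluster point has finite length (Theorem 2). This theorem also contains [16, Theorem 3], including its nondefinable case.
- With $N$ blocks and cyclic updates, the same holds in polynomially bounded structures if $H$ is locally weakly convex, and locally Lipschitz up to separable terms (Theorem 3). This contains the subanalytic case of [16, Theorem 4].
- With $N$ blocks and random shuffling, bounded sequences almost surely have finite length, with no further condition on $H$ (Theorem 4).

If $J$ is continuous on a closed product domain, the limit is blockwise critical. If $H$ is also differentiable at the limit apart from the constraints, as in [16], then the limit is critical. In the nonsmooth case blockwise criticality cannot be upgraded to criticality (Remark 4).

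### 1.4 Outline

Section 2 defines alignment and gives examples. Section 3 collects background, and section 4 specifies the algorithm. Sections 5 and 6 treat two blocks and $N$ blocks, respectively. Section 7 contains applications. The counterexamples are in the Appendix.

## 2 The model and examples

**Notations** The space $U=U_1\times\dots\times U_N$ is Euclidean, and $\chi_S$ is the indicator function of $S$. The point $z[i,p]$ is obtained from $z$ by replacing $z_i$ with $p$. A function is *separable* if it has the form $\sum_iR_i(z_i)$. We fix an o-minimal structure on the real field, and call a function or map *tame* if its restriction to every ball is definable.

### 2.1 Aligned coupling terms

The following assumption holds throughout.

**Assumption (M)**

(a) $H:U\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $J$ is bounded below.

(b) Each $F_i:U_i\to\mathbb R$ has an $L_i$-Lipschitz gradient.

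For $z,z'\in\operatorname{dom}H$, define the *interaction*

$$E_H(z,z'):=\sum_{i=1}^N\big(H(z[i,z_i'])-H(z)\big)-\big(H(z')-H(z)\big)\in\mathbb R\cup\{+\infty\}.\tag{3}$$

It vanishes for separable functions, so $E_J=E_H$.

**Definition 1.** *An* arc *of a function $H$ is a bounded definable map $\gamma:(0,r_0)\to U$ such that $H\circ\gamma$ is bounded. The function $H$ is* aligned *if for every arc there are $r_1\in(0,r_0]$ and a bounded definable map $c$ from $(0,r_1)$ to some Euclidean space such that*

$$E_H(\gamma(r),\gamma(r'))\le\|c(r)-c(r')\|^2\qquad\text{for all } r,r'\in(0,r_1).\tag{4}$$

Thus $J$ is aligned if and only if $H$ is. No Lipschitz bound on $c$ is required.

**Remark 2.** The couplings of [16] are aligned. Under (H) or (H′), the mean value theorem in block $i$ gives, for $i<j$ and on bounded parts of the domain,

$$\big|H(z[i,p][j,q])-H(z[i,p])-H(z[j,q])+H(z)\big|\le\xi\|p-z_i\|\,\|q-z_j\|.\tag{5}$$

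Passing from $z$ to $z'$ one block at a time, we obtain

$$|E_H(z,z')|\le\xi\sum_{i<j}\|z_i'-z_i\|\,\|z_j'-z_j\|\le\tfrac{N\xi}2\|z'-z\|^2.\tag{6}$$

Hence a multiple of $\gamma$ serves as $c$.

### 2.2 Illustration: a family of aligned objectives

Let $a(z)=(a_1(z_1),\dots,a_N(z_N))$, where each *feature map* $a_i:U_i\to[0,\infty)^{m_i}$ is tame and bounded on bounded sets. These maps may be discontinuous. Signed features are included by separating their positive and negative parts. Consider

$$H(z)=\sum_iR_i(z_i)+\Phi(a(z))+\sum_{l=1}^{l_0} h_l\big(P_l(a(z))\big).\tag{7}$$

Here the $R_i$ are proper and lower semicontinuous, $\Phi$ has a locally Lipschitz gradient, and the $P_l$ are polynomials with nonnegative coefficients. Each $h=h_l$ is $C^2$ on $(0,\infty)$ and is of one of two types:

(i) $h(0)$ is finite, and $t|h'(t)|+t^2|h''(t)|=O(t^\delta)$ as $t\downarrow0$, for some $\delta>0$;

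(ii) $h(t)\to+\infty=h(0)$ as $t\downarrow0$.

Proposition 3 shows that (7) is aligned.

**Example 1.** Type (i) includes $t^p$ for every $p>0$, the entropy $t\log t$, and the step function $\mathbf 1_{t>0}$. Hence (7) contains:

- the group penalties $\sum_l\big(\sum_i\|A_{l,i}z_i\|^2\big)^{p/2}$, their $\ell_0$ version, and in particular joint total variation;
- the product penalties $\sum_l\|A_lx\|^p\|B_ly\|^q$, with $p,q>0$;
- the losses $\|K(x)M(y)-w\|^2$, for arbitrary tame, locally bounded matrix maps $K$ and $M$;
- the $\beta$-divergence losses, $\beta>0$, of nonnegative matrix and tensor factorizations.

**Remark 3.** In these examples the singularities follow the block structure, which explains the name. By contrast, $|x-y|^p$ with $0<p<2$ is not aligned. Along $\gamma(r)=(r,r)$ its interaction is $2|r-r'|^p$, whereas a definable map $c$ is $C^1$ on some interval.

## 3 Preliminary facts

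### 3.1 Critical points and the KŁ property

We write $\widehat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials. A point $z$ is *critical* if $0\in\partial J(z)$. It is *blockwise critical* if, for each $i$, zero is a Fréchet subgradient of $p\mapsto J(z[i,p])$ at $z_i$.

A *gauge* is a nonincreasing integrable function $\psi:(0,\eta)\to(0,\infty)$. The function $J$ has the KŁ property at $z^*$ if, for some gauge,

$$\psi\big(J(z)-J(z^*)\big)\operatorname{dist}(0,\partial J(z))\ge1$$

for all $z$ near $z^*$ with $0<J(z)-J(z^*)<\eta$. The definition in [16] corresponds to $\psi(r)=\kappa r^{-\theta}$ with $\theta\in[0,1)$.

### 3.2 Definable functions

We use the following facts from [9, Sections 2 and 4].

**(D1)** First-order formulas in definable data describe definable sets. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Every definable family of nonempty sets has a definable selection.

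**(D2)** A definable function $f:(0,r_0)\to\mathbb R$ is $C^2$ and monotone near $0$, with definable derivatives. In particular, if $f$ is bounded, then it has a limit at $0$ and $f'$ is integrable near $0$.

**(D3)** If the structure is polynomially bounded, a definable $f:(0,r_0)\to\mathbb R$ either vanishes near $0$ or is asymptotic to $\lambda r^q$ for some $\lambda\ne0$ and $q\in\mathbb R$.

The globally subanalytic sets form a polynomially bounded structure, and so does their expansion by all real powers [9]. A subanalytic function that is continuous on its closed domain is tame in both.

**Lemma 1.** *Let $f:(0,r_0)\to\mathbb R$ be bounded and definable in a polynomially bounded structure. For every sufficiently small $\delta>0$, one has $|f'(r)|\le r^{\delta-1}$ and $|f''(r)|\le r^{\delta-2}$ near $0$.*

*Proof.* Apply (D3) to those of $f'$ and $f''$ that do not vanish near $0$. Since $f'$ is integrable, its exponent exceeds $-1$. The exponent of $f''$ exceeds $-2$, for otherwise $|f'(r)|$ would be at least a positive multiple of $1/r$. □

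## 4 The algorithm

For each block we choose $\tau_i>0$ such that

$$\tau_iL_i<2\ \text{ if $H$ is convex in block } i,\qquad \tau_iL_i<1\ \text{ otherwise}.\tag{8}$$

An *update of block $i$* replaces $z\in\operatorname{dom}J$ by $z^+=z[i,z_i^+]$, where

$$z_i^+\in\arg\min_p\Big\{H(z[i,p])+\langle\nabla F_i(z_i),p-z_i\rangle+\tfrac1{2\tau_i}\|p-z_i\|^2\Big\}.\tag{9}$$

A minimizer exists. In the convex case the function in braces is strongly convex. In the other case it is bounded below by a constant plus $\frac12(1/\tau_i-L_i)\|p-z_i\|^2$. Any minimizer may be chosen.

**Algorithm (ASAP).** Fix an integer $T$ and a point $z^0\in\operatorname{dom}J$. For $k\ge1$, obtain $z^k$ from $z^{k-1}$ by a *round* of at most $T$ block updates.

Scheme (2) is the case $N=T=2$, with the order $1,2$ in every round. The iterates of [16] lie in $\operatorname{dom}J$ from $k=1$ on, so the condition on $z^0$ loses nothing.

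## 5 Convergence analysis of ASAP for two blocks

Subsections 5.1–5.3 are stated for general $N$, since section 6 uses them as well.

### 5.1 Essential estimates

Put $\Lambda:=\max_i(1/\tau_i+L_i)$. For $z\in\operatorname{dom}J$, define the *block gaps*

$$g_i(z):=\sup_p\big\{J(z)-J(z[i,p])-\Lambda\|p-z_i\|^2\big\}\in[0,\infty),\qquad g:=\sum_ig_i.$$

Taking $p=z_i'$ in each supremum gives

$$g(z)\ge J(z)-J(z')-E_H(z,z')-\Lambda\|z'-z\|^2\qquad(z,z'\in\operatorname{dom}J).\tag{10}$$

Only points with $\Lambda\|p-z_i\|^2\le J(z)-\inf J$ matter in the supremum. Hence, if $J$ is tame, the gaps are definable on the intersection of any ball with any sublevel set.

The decrease achieved by an update bounds the gap of its block both before and after the update.

**Lemma 2.** *There are $\rho,C_0>0$ such that every update $z\to z^+$ of a block $i$ satisfies*

$$\rho\|z^+-z\|^2\le J(z)-J(z^+),\qquad \max\{g_i(z),g_i(z^+)\}\le C_0\big(J(z)-J(z^+)\big).\tag{11}$$

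*Proof.* Let $d=z_i^+-z_i$. We use the bound
$$|F_i(p)-F_i(z_i)-\langle\nabla F_i(z_i),p-z_i\rangle|\le\tfrac{L_i}2\|p-z_i\|^2.$$
Comparing $z_i^+$ with an arbitrary $p$ in (9) then yields

$$J(z[i,p])-J(z^+)\ge\tfrac12\big(\tfrac1{\tau_i}-L_i\big)\|d\|^2-\tfrac12\big(\tfrac1{\tau_i}+L_i\big)\|p-z_i\|^2.\tag{12}$$

If $H$ is convex in block $i$, strong convexity adds $\|p-z_i^+\|^2/(2\tau_i)$ to the right side. Taking $p=z_i$ and using (8) proves the first claim.

In both cases (12) implies
$$J(z^+)-J(z[i,p])\le\tfrac\Lambda2\big(\|d\|^2+\|p-z_i\|^2\big).$$
Hence $g_i(z)\le J(z)-J(z^+)+\frac\Lambda2\|d\|^2$. Since $\|p-z_i\|^2\le2\|p-z_i^+\|^2+2\|d\|^2$, we also get $g_i(z^+)\le\frac{3\Lambda}2\|d\|^2$. Take $C_0=1+3\Lambda/(2\rho)$. □

The values $J(z^k)$ therefore decrease to a finite limit $J^*$. Set

$$r_k:=J(z^k)-J^*,\qquad s_k:=\sqrt{r_{k-1}-r_k}.$$

Both tend to zero. By (11) and the Cauchy-Schwarz inequality,

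$$\text{the path followed during round $k$ has length at most }\sqrt{T/\rho}\;s_k.\tag{13}$$

Thus $\sum_k s_k<\infty$ implies finite length and convergence. The next lemma is the usual KŁ summation argument [3], applied to $s_k$.

**Lemma 3.** *Let $O$ be a ball centered at a cluster point $z^*$, and let $\psi$ be a gauge. Suppose that*

$$\psi(r_k)(s_k+s_{k+1})\ge1\tag{14}$$

*for all large $k$ with $z^k\in O$ and $r_k>0$. Then $\sum_ks_k<\infty$.*

*Proof.* Let $\varphi(r)=\int_0^r\psi$ and $b_k=\varphi(r_k)-\varphi(r_{k+1})$. For $k$ as in the statement, $b_k\ge\psi(r_k)s_{k+1}^2$, so
$$s_{k+1}\le\sqrt{(s_k+s_{k+1})\,b_k}\le\tfrac14(s_k+s_{k+1})+b_k.$$
Thus $3s_{k+1}\le s_k+4b_k$, which also holds if $r_k=0$. If $m$ is large and $z^m,\dots,z^n\in O$, summation gives

$$\sum_{k=m+1}^{n+1}s_k\le\tfrac12s_m+2\varphi(r_m).$$

Choose a large $m$ for which
$$\|z^m-z^*\|+\sqrt{T/\rho}\,\big(\tfrac12s_m+2\varphi(r_m)\big)$$
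is smaller than the radius of $O$. By (13) and induction, all later iterates lie in $O$. Now let $n\to\infty$. □

**Lemma 4.** *Suppose that $D=\operatorname{dom}J$ is a product of closed sets $D_i$ and that $J$ is continuous on $D$. Suppose also that, for each $i$, the point $z^*$ is the limit of a sequence in $D$ along which $g_i\to0$. Then:*

(a) *$z^*$ is blockwise critical;*

(b) *if $H=\widetilde H+\chi_D$ near $z^*$, with $\widetilde H$ differentiable at $z^*$, then $z^*$ is critical.*

*Proof.* For $p\in D_i$, pass to the limit in $J(z)-J(z[i,p])-\Lambda\|p-z_i\|^2\le g_i(z)$. This gives
$$J(z^*[i,p])\ge J(z^*)-\Lambda\|p-z_i^*\|^2,$$
which proves (a). In case (b), it follows that $-\nabla F_i(z_i^*)-\nabla_{z_i}\widetilde H(z^*)$ is a Fréchet normal to $D_i$ at $z_i^*$. The Fréchet normal cone of a product is the product of the cones, so $0\in\widehat\partial J(z^*)\subset\partial J(z^*)$. □

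**Remark 4.** For $H=\sqrt{x^2+y^2}$ and $F(t)=G(t)=\frac12(t-0.9)^2$, the origin is a fixed point of (2) but is not critical. So (b) needs a hypothesis beyond those of (a).

### 5.2 The block KŁ property

**Definition 2.** *The objective $J$ has the* block KŁ property *on a set $O$ at level $\ell$ if there is a gauge $\psi$ on some interval $(0,\eta)$ such that*

$$\psi\big(J(z)-\ell\big)\sqrt{g(z)}\ge1\qquad\text{for all } z\in O\text{ with }0<J(z)-\ell<\eta.$$

We first check that the hypotheses of [16] imply this property.

**Proposition 1.** *Suppose that $J$ has the KŁ property at $z^*$, and that $E_H(z,z')\le\xi\|z-z'\|^2$ for all $z,z'\in\operatorname{dom}J$ near $z^*$. Then $J$ has the block KŁ property near $z^*$ at level $J(z^*)$.*

*Proof.* Let both hypotheses hold on the closed ball of radius $2\varepsilon$ about $z^*$, the first with gauge $\psi_0$. Put $\Lambda'=\Lambda+\xi$. Take $z$ with $\|z-z^*\|<\varepsilon$ and with $r=J(z)-J(z^*)$ positive, smaller than $4\Lambda'\varepsilon^2$, and in the domain of $\psi_0$.

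Let $z'$ minimize $J+2\Lambda'\|\cdot-z\|^2$ over the closed ball of radius $\varepsilon$ about $z$. Write $d=\|z'-z\|$ and $\Delta=J(z)-J(z')$. Then $\Delta\ge2\Lambda'd^2$, and (10) gives
$$g(z)\ge\Delta-\Lambda'd^2\ge\max\{\Delta/2,\ \Lambda'd^2\}.$$

If $\Delta\ge r/2$, then $g(z)\ge r/4$. Otherwise $d<\varepsilon$ and $r/2<J(z')-J(z^*)\le r$. Fermat's rule gives $4\Lambda'(z-z')\in\partial J(z')$, and hence
$$1\le4\Lambda'd\,\psi_0(r/2)\le4\sqrt{\Lambda'}\,\psi_0(r/2)\sqrt{g(z)}.$$
The gauge $\psi(r)=2r^{-1/2}+4\sqrt{\Lambda'}\,\psi_0(r/2)$ covers both cases. □

For tame objectives, alignment is enough.

**Theorem 1.** *If $J$ is tame and aligned, then it has the block KŁ property on every ball $O$ and at every level $\ell$.*

*Proof.* Let $S_r=\{z\in O: J(z)=\ell+r\}$. By (D1), either $S_r$ is empty for all small $r>0$, and there is nothing to prove, or it is nonempty for all small $r>0$. In the second case put $m(r)=\inf_{S_r}g$, and select definably
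$$\gamma(r)\in S_r\qquad\text{with}\qquad g(\gamma(r))\le m(r)+r^3.$$
Then $\gamma$ is an arc. Let $c$ be as in (4), and set
$$\bar c=(c,\sqrt\Lambda\,\gamma),\qquad w(r)=\|\bar c\,'(r)\|+r^{-1/2}.$$
By (D2), $w$ is integrable and monotone near $0$. It tends to $+\infty$ at $0$, so it is nonincreasing there.

For small $r$, let $u=1/(2w(r/2)^2)$, so that $u\le r/4$. Apply (10) with $z=\gamma(r)$ and $z'=\gamma(r-u)$:
$$g(\gamma(r))\ge u-\|\bar c(r)-\bar c(r-u)\|^2\ge u-u^2w(r/2)^2=\frac1{4w(r/2)^2}.$$
Since $w$ is nonincreasing and integrable, $rw(r/2)\to0$. Thus $r^3\le1/(8w(r/2)^2)$ for small $r$, and so $m(r)\ge1/(8w(r/2)^2)$. Take $\psi(r)=3w(r/2)$. □

### 5.3 Calculus of aligned functions

**Proposition 2.**

(a) *Separable functions, and functions with a locally Lipschitz gradient, are aligned.*

(b) *If $\Phi$ is aligned and the maps $a_i$ are tame and bounded on bounded sets, then $z\mapsto\Phi(a_1(z_1),\dots,a_N(z_N))$ is aligned.*

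(c) *A finite sum of aligned functions, each bounded below on bounded sets, is aligned.*

(d) *The minimum of finitely many tame aligned functions is aligned.*

(e) *Let $N=2$, and let $H$ be finite, tame and differentiable in $x$. Suppose that, on bounded sets, $\nabla_xH$ is bounded and is Lipschitz in $x$ uniformly in $y$. Then $H$ is aligned.*

*Proof.* (a) In the first case $E_H=0$. In the second, expand each difference in (3) to first order at $z$. The linear terms cancel, leaving $|E_H(z,z')|\le L\|z-z'\|^2$ on bounded sets.

(b) We have $E_{\Phi\circ a}(z,z')=E_\Phi(a(z),a(z'))$, and $a$ maps arcs of $\Phi\circ a$ to arcs of $\Phi$.

(c) An arc of the sum is an arc of each summand. Interactions add, so it suffices to concatenate the maps $c$.

(d) By (D1), along an arc the minimum $H$ coincides near $r=0$ with one of the functions, say $H_1$. Since $H\le H_1$ everywhere, $E_H\le E_{H_1}$ on that part of the arc.

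(e) For $z=(x,y)$ and $z'=(x',y')$ in a bounded set,
$$\begin{aligned}E_H(z,z')&=\big(H(x',y)-H(x,y)\big)+\big(H(x,y')-H(x',y')\big)\\&\le\langle\nabla_xH(z)-\nabla_xH(z'),\,x'-x\rangle+L\|x'-x\|^2.\end{aligned}$$
Take $c=(\nabla_xH\circ\gamma,\ \sqrt{L+1}\,\gamma)$. □

**Proposition 3.** *Every function of the form (7) is aligned.*

*Proof.* By Proposition 2(a)–(c), it suffices to treat one term $h(P(a(z)))$. Write $P(a)=\sum_\nu p_\nu a^\nu$ with $p_\nu>0$.

If $h$ is of type (i), then $h=h_0+\lambda\mathbf 1_{t>0}$, where $h_0$ is continuous at $0$ and obeys the same derivative bounds. Choose an even integer $n$ with $n\delta>2$, and put $\kappa(w)=h_0(\sum_\nu w_\nu^n)$. This function is continuous, and it is $C^2$ away from the origin. Its gradient is $O(\|w\|^{n\delta-1})$ and its Hessian is $O(\|w\|^{n\delta-2})$ as $w\to0$. Hence $\kappa$ is $C^2$ everywhere. With the new features $\alpha=a^{1/n}$, taken componentwise,
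$$h_0(P(a))=\kappa\big((p_\nu^{1/n}\alpha^\nu)_\nu\big)$$
is a $C^2$ function of $\alpha$. Similarly,
$$\mathbf 1_{P(a)>0}=1-\prod_\nu\Big(1-\prod_{j:\,\nu_j>0}\mathbf 1_{a_j>0}\Big)$$
is a polynomial in the features $\mathbf 1_{a_j>0}$, where $j$ runs over the scalar components of $a$. Proposition 2(a)–(c) now applies.

If $h$ is of type (ii), let $\gamma$ be an arc. By (D2), $a(\gamma(r))$ has a limit $\bar a$, and boundedness of $h(P(a(\gamma(r))))$ forces $P(\bar a)>0$. So $h\circ P$ is $C^2$ on a box around $\bar a$, and a multiple of $a\circ\gamma$ satisfies (4). □

### 5.4 Convergence of the whole sequence

**Theorem 2.** *Let $N=2$, let Assumption (M) and (8) hold, and let $\{z^k\}$ be generated by (2). Suppose that the sequence has a cluster point $z^*$ and that one of the following holds:*

(i) *$J$ is tame and aligned;*

(ii) *more generally, $J$ has the block KŁ property near $z^*$ at level $J^*$.*

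*Then:*

(a) *$\sum_k\|z^k-z^{k-1}\|<\infty$ and $z^k\to z^*$;*

(b) *if $D=\operatorname{dom}J$ is a product of closed sets and $J$ is continuous on $D$, then $z^*$ is blockwise critical;*

(c) *if in addition $H=\widetilde H+\chi_D$ near $z^*$, with $\widetilde H$ differentiable at $z^*$, then $z^*$ is critical.*

*Proof.* By Theorem 1, (i) implies (ii). The point $z^k$ is the output of a $y$-update and the input of an $x$-update. Lemma 2 therefore bounds both gaps at this same point:
$$g_2(z^k)\le C_0s_k^2,\qquad g_1(z^k)\le C_0s_{k+1}^2.$$
Thus $\sqrt{g(z^k)}\le\sqrt{C_0}\,(s_k+s_{k+1})$, and (ii) gives (14) with the gauge $\sqrt{C_0}\,\psi$. Lemma 3 and (13) prove (a). Since $g(z^k)\to0$, Lemma 4 proves (b) and (c). □

Under the hypotheses of [16, Theorem 3], $J$ is continuous on its closed domain, so $J^*=J(z^*)$. Then (6) and Proposition 1 give (ii), and Theorem 2 recovers that result.

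## 6 Convergence of ASAP with N blocks

For $N\ge3$, Lemma 2 no longer bounds all the gaps at a single point. We give two ways to overcome this.

### 6.1 Cyclic updates

**Assumption (U)** Every round updates each block at least once.

**Assumption (C)** *(at a point $z^*$)* There is a product $B$ of closed balls, with $z^*$ in its interior, such that $K=B\cap\operatorname{dom}H$ is a product of convex sets and:

(a) $H+\frac\mu2\|\cdot\|^2$ is convex on $K$ for some $\mu\ge0$;

(b) on $K$, $H$ is the sum of a Lipschitz function and a separable function.

The objective $J$ inherits (a) and (b) from $H$, with a larger $\mu$.

**Remark 5.** The multiconvex couplings of [16] satisfy (C) at every point of their domain. Let $z=(1-\lambda)p+\lambda q$ with $p,q\in K$. Convexity in each block and (6) give
$$\begin{aligned}(1-\lambda)H(p)+\lambda H(q)-H(z)&\ge-(1-\lambda)E_H(z,p)-\lambda E_H(z,q)\\&\ge-\tfrac{N\xi}2\lambda(1-\lambda)\|p-q\|^2,\end{aligned}$$
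which is (a). By (5), $z\mapsto H(z)-\sum_iH(z^*[i,z_i])$ is Lipschitz on $K$, which is (b).

In the next proof we transport the near-optimality of a block from one update to the next, but only along a definable curve. Such a curve can be followed in both directions, which permits a midpoint argument.

**Proposition 4.** *Let the structure be polynomially bounded, let $J$ be tame and aligned, and let $K$ be as in (C). Fix $\ell\in\mathbb R$ and a list $i_1,\dots,i_n$ containing every block index. There are $\eta,\kappa>0$ and $\delta\in(0,1)$ with the following property. If $v^0,\dots,v^n\in K$ are linked by updates of the blocks $i_1,\dots,i_n$, and $r:=J(v^n)-\ell\in(0,\eta)$, then*

$$J(v^0)-J(v^n)\ge\kappa\,r^{2-\delta}.$$

*Proof.* We take $\eta,\kappa\le1$, so that chains with $J(v^0)>\ell+2r$ satisfy the claim.

*Step 1: selection of arcs.* Let $\Gamma_r$ be the set of all $(v^0,\dots,v^n)\in K^{n+1}$ such that:

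- $J(v^n)=\ell+r$ and $J(v^0)\le\ell+2r$;
- for each $m$, the points $v^{m-1}$ and $v^m$ differ only in block $i_m$ and satisfy both inequalities (11) for that block.

This family is definable and contains all the remaining chains. By (D1), we may assume that $\Gamma_r\neq\varnothing$ for all small $r>0$. Select definably a chain $(v^m(r))_m\in\Gamma_r$ whose total decrease
$$\Delta(r):=J(v^0(r))-J(v^n(r))$$
is within $r^3$ of the infimum over $\Gamma_r$. It suffices to bound $\Delta(r)$ below by a positive multiple of $r^{2-\delta}$.

Each $v^m(\cdot)$ is an arc; let $c_m$ be the corresponding map in (4). Choose $\delta\in(0,1)$ so that Lemma 1 holds for every component $f$ of the maps $v^m$, $c_m$ and $J\circ v^m$. For small $r$ and $\varepsilon\in(0,\frac12]$, put
$$u=\varepsilon r^{2-\delta}\le r/2,\qquad\omega=\Delta(r)+\varepsilon u.$$
Since $u^2r^{\delta-2}=\varepsilon u$, each such $f$ satisfies

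$$|f(r\pm u)-f(r)|^2\le4\varepsilon u,\qquad|f(r+u)+f(r-u)-2f(r)|\le4\varepsilon u.\tag{15}$$

Below, $C$ denotes constants independent of $r$ and $\varepsilon$. Write $v^m=v^m(r)$ and $v^{m,\pm}=v^m(r\pm u)$, and set
$$e_j^{m,\pm}:=J\big(v^m[j,v_j^{m,\pm}]\big)-J(v^m).$$
These numbers are finite because $K$ is a product. By (3), (4) and (15),

$$\sum_je_j^{m,\pm}\le J(v^{m,\pm})-J(v^m)+C\omega.\tag{16}$$

*Step 2: replacing a block by a midpoint.* Fix $j$ and $m$, and let $\bar p=\frac12(v_j^{m,+}+v_j^{m,-})$. By (15), $\|\bar p-v_j^m\|\le C\varepsilon u$. We claim that

$$J(z[j,\bar p])\ge J(z)-C\omega\qquad\text{for every } z\in K\text{ with }z_j=v_j^m.\tag{17}$$

Since $j$ occurs in the list, some chain point $v^{m'}$ with $v_j^{m'}=v_j^m$ is the input or the output of a step in block $j$. Then $g_j(v^{m'})\le C_0\Delta(r)$, which gives (17) for $z=v^{m'}$. By (C)(b), changing the other blocks of $z$ changes $J(z[j,\bar p])-J(z)$ by at most $C\|\bar p-v_j^m\|$. This proves (17).

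*Step 3: opposite moves nearly cancel.* Weak convexity gives

$$J(z)+J(z')\ge2J\big(\tfrac{z+z'}2\big)-C\|z-z'\|^2\qquad(z,z'\in K).\tag{18}$$

Apply (18) to $v^m[j,v_j^{m,+}]$ and $v^m[j,v_j^{m,-}]$. With (15) and (17), this yields $e_j^{m,+}+e_j^{m,-}\ge-C\omega$ for every $j$. On the other hand, adding the two inequalities (16) and using (15) for $J\circ v^m$ gives $\sum_j(e_j^{m,+}+e_j^{m,-})\le C\omega$. Therefore

$$e_j^{m,+}+e_j^{m,-}\le C\omega\qquad\text{for all } j\text{ and }m.\tag{19}$$

*Step 4: transport across one update.* Let $j\ne i_m$, so that the maps $v_j^{m-1}(\cdot)$ and $v_j^m(\cdot)$ coincide. Put $\bar v=\frac12(v^{m-1}+v^m)$. This point differs from $v^m$ only in block $i_m$, so (11) gives
$$J(\bar v)\ge J(v^m)-g_{i_m}(v^m)-\Lambda\|\bar v-v^m\|^2\ge J(v^m)-C\omega.$$
The points $v^{m-1}[j,v_j^{m,+}]$ and $v^m[j,v_j^{m,-}]$ have midpoint $\bar v[j,\bar p]$. By (11) and (15), their squared distance is at most $C\omega$. Apply (18) to them, and then (17) with $z=\bar v$. Since $J(v^{m-1})\le J(v^m)+\omega$, we obtain
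$$e_j^{m-1,+}+e_j^{m,-}\ge-C\omega.$$
Together with (19) at index $m-1$, this gives

$$e_j^{m,-}\ge e_j^{m-1,-}-C\omega.\tag{20}$$

*Step 5: conclusion.* Given $j$, let $m$ be the last index with $i_m=j$. Then
$$e_j^{m,-}\ge-g_j(v^m)-\Lambda\|v_j^{m,-}-v_j^m\|^2\ge-C\omega.$$
Repeated use of (20) gives $e_j^{n,-}\ge-C\omega$. Insert these bounds into (16), with $m=n$ and the minus sign. Since $J(v^{n,-})-J(v^n)=-u$, we find
$$u\le C\big(\Delta(r)+\varepsilon u\big).$$
Fix $\varepsilon$ so that $C\varepsilon\le\frac12$. Then $\Delta(r)\ge\frac{\varepsilon}{2C}\,r^{2-\delta}$ for all small $r$. □

**Theorem 3.** *Let Assumptions (M) and (U) and condition (8) hold. Let $J$ be tame and aligned in a polynomially bounded structure. If an ASAP sequence has a cluster point $z^*$ at which (C) holds, then conclusions (a)–(c) of Theorem 2 hold.*

*Proof.* Let $O$ be a closed ball about $z^*$ in the interior of $B$. By (13), if $k$ is large and $z^k\in O$, then all points of round $k$ lie in $K$. Only finitely many lists of indices can form a round. Proposition 4 with $\ell=J^*$ therefore gives common constants such that $s_k^2\ge\kappa r_k^{2-\delta}$ for these $k$.

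Thus (14) holds with the gauge $\psi(r)=\kappa^{-1/2}r^{\delta/2-1}$, and Lemma 3 gives (a). The outputs of the updates of block $i$ converge to $z^*$ by (13), and $g_i\to0$ along them by (11). Lemma 4 gives (b) and (c). □

By Remarks 2 and 5, this theorem contains [16, Theorem 4] for subanalytic objectives.

### 6.2 Random updates

**Assumption (R)** The sequence $\{z^k\}$ is adapted to a filtration $\{\mathcal F_k\}$. There is $\pi_0>0$ such that, given $\mathcal F_k$, each block opens round $k+1$ with probability at least $\pi_0$.

This covers independent uniform sampling, random shuffling, and cyclic sweeps from a random first block.

**Theorem 4.** *Let Assumptions (M) and (R) and condition (8) hold, and let $J$ be tame and aligned. Almost surely on the event that $\{z^k\}$ is bounded, conclusions (a)–(c) of Theorem 2 hold for some point $z^*$.*

*Proof.* Let $A_k$ be the event $g(z^k)\le NC_0s_{k+1}^2$. By (11), it occurs whenever round $k+1$ opens with a block of largest gap. Hence $\mathbb P(A_k\mid\mathcal F_k)\ge\pi_0$.

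Fix a bounded realization. Theorem 1 gives a gauge $\psi$ for a ball containing it and for its level $J^*$. Let $\varphi(r)=\int_0^r\psi$. For large $k$, if $A_k$ occurs and $r_k>0$, then
$$s_{k+1}\le\sqrt{NC_0}\,\psi(r_k)s_{k+1}^2\le\sqrt{NC_0}\,\big(\varphi(r_k)-\varphi(r_{k+1})\big).$$
If $r_k=0$, then $s_{k+1}=0$. Thus $\sum_k\mathbf 1_{A_k}s_{k+1}<\infty$ on every bounded realization.

Put $Y_k=\min\{1,\sqrt{g(z^k)}\}$ and $X_k=\mathbf 1_{A_k}Y_k$. On bounded realizations $\sum_k X_k<\infty$, so the martingale $\sum_{k<n}(\mathbb E[X_k\mid\mathcal F_k]-X_k)$ is bounded below there. A martingale with bounded increments almost surely either converges or is unbounded in both directions [10, Section 4.3]. Consequently
$$\pi_0\sum_kY_k\le\sum_k\mathbb E[X_k\mid\mathcal F_k]<\infty$$
almost surely on the event of boundedness, and so $\sum_k\sqrt{g(z^k)}<\infty$.

When $A_k$ fails, $s_{k+1}\le\sqrt{g(z^k)/(NC_0)}$. Hence $\sum_ks_k<\infty$. We conclude by (13) and Lemma 4, since $g(z^k)\to0$. □

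## 7 Applications to nonsmooth coupling terms

In this section the $F_i$ are subanalytic, bounded below, and satisfy (M)(b). We work in the subanalytic structure expanded by real powers.

### 7.1 Joint total variation and group sparsity

Let $b$ be a multiaffine map, such as the Hadamard product used in [16]. Let $D$ be a product of nonempty closed convex semialgebraic sets, let $\lambda>0$, and consider

$$H(z)=\tfrac12\|b(z)-w\|^2+\lambda\sum_l\Big(\sum_i\|A_{l,i}z_i\|^2\Big)^{p/2}+\chi_D(z).$$

If $p=1$ and the $A_{l,i}$ are discrete gradients at pixel $l$, the penalty is the joint total variation of the images $z_1,\dots,z_N$.

**Corollary 1.** *Let $p\ge1$ and $\tau_iL_i<2$. For any $N$, every cyclic ASAP sequence with a cluster point has finite length and converges to a blockwise critical point. The limit is critical if $p>1$. If $0<p<1$, $N=2$ and $\tau_iL_i<1$, finite length and blockwise criticality still hold.*

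*Proof.* Proposition 3 gives alignment. For $p\ge1$, the penalty is convex and locally Lipschitz, and the fidelity term is $C^2$ and multiconvex. So (8) and (C) hold, and Theorem 3 applies. For $p>1$, both terms are differentiable. For $p<1$, use Theorem 2. □

### 7.2 Nonnegative factorization with a β-divergence

For $1<\beta<2$ and $w,t\ge0$, the $\beta$-divergence [11] is
$$d_\beta(w\mid t)=\frac{w^\beta}{\beta(\beta-1)}+\frac{t^\beta}\beta-\frac{w\,t^{\beta-1}}{\beta-1}.$$
It is nonnegative, continuous and convex in $t$. Given a matrix $W\ge0$, let
$$H(X,Y)=\sum_{i,j}d_\beta\big(W_{ij}\mid(XY)_{ij}\big)+\chi_{\{X\ge0\}}+\chi_{\{Y\ge0\}}.$$
A zero entry of $W$ already violates (H). In rank two it contributes $(x_1y_1+x_2y_2)^\beta/\beta$, whose mixed derivative in $(x_1,y_2)$ is unbounded near $x=(0,1)$, $y=(1,0)$.

**Corollary 2.** *If $\tau_iL_i<2$, every sequence (2) with a cluster point has finite length and converges to a blockwise critical point $(X^*,Y^*)$. This point is critical if $(X^*Y^*)_{ij}>0$ whenever $W_{ij}>0$.*

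*Proof.* The coupling is biconvex and has the form (7), with functions of type (i). Apply Theorem 2. For the last claim, extend the terms with $W_{ij}=0$ by the differentiable function $|t|^\beta/\beta$. □

## Appendix

### A.1 Alignment cannot be omitted from Theorem 2(i)

We construct a semialgebraic biconvex $H$, continuous on its compact domain, for which (2) does not converge. The objective has the ordinary KŁ property by [6].

Let $S=\{(s,t)\in[0,1]^2:|s-t|\le st\}$. Apart from the origin, $S$ is described by $|1/s-1/t|\le1$. Its sections are intervals, and $t/2\le s\le2t$ on $S$. Define
$$\vartheta(s,t)=\arctan\frac{t-s}{t+s},\qquad Q(s,t)=\frac{(s-t)^2}{st},$$
with value $0$ at the origin. Both are continuous on $S$, since $|\vartheta|\le t$ and $Q\le st$. For $x=(s,p)$ and $y=(t,q)$ in $\mathbb R\times\mathbb C$, put
$$H(x,y)=2\,|p-e^{\mathrm i\vartheta(s,t)}q|+2Q(s,t)\qquad\text{if }(s,t)\in S,\ |p|\le1,\ |q|\le1,$$
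and $H=+\infty$ otherwise. This function is semialgebraic and symmetric in $x$ and $y$. For $t>0$,
$$\vartheta_s=-\frac t{s^2+t^2},\qquad|Q_s|\le3,\qquad\big|\partial_s^2e^{\mathrm i\vartheta}\big|\le\frac{2st+t^2}{(s^2+t^2)^2}\le\frac{2t}{s^3}=Q_{ss}.$$
Writing the modulus as a supremum of linear forms, we see from the last inequality that $H(\cdot,y)$ is a supremum of convex functions. Convexity for $t=0$ is immediate. So $H$ is biconvex.

Take $F(x)=10s$, $G(y)=10t$ and $\tau_1=\tau_2=1$. Let $u_n=(1/n,p_n)$, where $p_1=1$ and
$$p_{n+1}=e^{\mathrm i\vartheta(1/(n+1),\,1/n)}p_n=e^{\mathrm i\arctan(1/(2n+1))}p_n.$$
Suppose that the blocks equal $u_{n-1}$ and $u_n$, and update the former. Put $t=1/n$ and $s_0=1/(n-1)$. For fixed $s$, the optimal $p$ is $e^{\mathrm i\vartheta(s,t)}p_n$, because this point is within distance $2$ of $p_{n-1}$. It remains to minimize
$$10s+2Q(s,t)+\tfrac12(s-s_0)^2+1-\cos\big(\vartheta(s,t)-\vartheta(s_0,t)\big).$$
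The derivative is at least $10-6-1-2>0$, so the minimizer is the left endpoint $s=1/(n+1)$. The update therefore produces $u_{n+1}$.

Starting from $(u_1,u_2)$, the algorithm visits all the $u_n$. The angular increments tend to zero and have infinite sum, so the cluster set is a circle.

### A.2 Assumption (C) cannot be omitted from Theorem 3

Let $Z=[-\frac14,\frac14]\times\{p\in\mathbb C:|p|=1\}$ and
$$\Theta(t,p)=\Big(\frac{-t}{1+|t|},\ \frac{1+\mathrm i|t|}{\sqrt{1+t^2}}\,p\Big).$$
The maps $\Theta$ and $\Theta^{-2}$ are continuous and semialgebraic on $Z$. Take three blocks $z_j=(t_j,p_j)$, with indices modulo $3$. Let $K_j\subset Z^3$ be the set where $t_j\ge0\ge t_{j\pm1}$ or $t_j\le0\le t_{j\pm1}$. Define
$$H_j(z)=20|t_j|+\|z_{j+1}-\Theta z_j\|^2-\tfrac12\|z_{j+1}-\Theta^{-2}z_j\|^2+\chi_{K_j}(z),\qquad H=\min_jH_j.$$
The function $H$ is lower semicontinuous and semialgebraic, with compact domain. Each $K_j$ is a union of two products, so $H$ is aligned by Proposition 2(a)–(d).

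Take $F_j=0$ and $\tau_j=1$. Let $u_4=(\frac14,1)$ and $u_{m+1}=\Theta u_m$, so that the first coordinate of $u_m$ is $(-1)^m/m$. Suppose that $(z_{j-1},z_j,z_{j+1})=(u_{m-1},u_m,u_{m+1})$ with $m\ge6$, and update block $j-1$. The branch $H_{j-1}$ is infinite, since $t_jt_{j+1}<0$. On the branch $H_j$, the objective of (9) is at least
$$\frac{20}m-\frac12\|u_{m+1}-u_{m-2}\|^2\ge\frac{20}m-\frac{13}{2(m-2)^2}>\frac{20}{m+1}.$$
On the branch $H_{j+1}$, the proximal term cancels the negative square. The objective there is
$$\frac{20}{m+1}+\|z_{j-1}-u_{m+2}\|^2,$$
and $u_{m+2}$ is feasible. So the unique update is $u_{m+2}$.

Cyclic ASAP started at $(u_5,u_6,u_7)$ thus visits all later $u_m$. Since $\sum_m\arctan(1/m)=\infty$, it does not converge. This coupling is not multiconvex, and we do not know whether multiconvexity alone can replace (C).

## References

[1] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

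[2] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-Łojasiewicz inequality*, Math. Oper. Res., 35 (2010), pp. 438–457.

[3] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129. The summation argument appears earlier in [1].

[4] A. Beck, *On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes*, SIAM J. Optim., 25 (2015), pp. 185–209.

[5] G. C. Bento, B. S. Mordukhovich, T. S. Mota, and A. Soubeyran, *Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization*, arXiv:2601.22850, 2026.

[6] J. Bolte, A. Daniilidis, and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), pp. 1205–1223.

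[7] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146 (2014), pp. 459–494.

[8] H. Chen, J. Fan, and A. M.-C. So, *A unified framework for iterate convergence of Bregman proximal methods*, arXiv:2608.05536, 2026.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[10] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[11] C. Févotte and J. Idier, *Algorithms for nonnegative matrix factorization with the β-divergence*, Neural Comput., 23 (2011), pp. 2421–2456.

[12] Y. Gao, C. Cui, W. Zhang, and D. Han, *Extended alternating structure-adapted proximal gradient algorithm for nonconvex nonsmooth problems*, arXiv:2406.17226, 2024.

[13] L. Grippo and M. Sciandrone, *On the convergence of the block nonlinear Gauss-Seidel method under convex constraints*, Oper. Res. Lett., 26 (2000), pp. 127–136.

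[14] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[15] F. Léger and P.-C. Aubin-Frankowski, *Gradient descent with a general cost*, arXiv:2305.04917, 2023.

[16] M. Nikolova and P. Tan, *Alternating proximal gradient descent for nonconvex regularised problems with multiconvex coupling terms*, preprint.

[17] M. Nikolova and P. Tan, *Alternating structure-adapted proximal gradient descent for nonconvex nonsmooth block-regularized problems*, SIAM J. Optim., 29 (2019), pp. 2053–2078.

[18] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Program., 4 (1973), pp. 193–201.

[19] P. Tseng, *Convergence of a block coordinate descent method for nondifferentiable minimization*, J. Optim. Theory Appl., 109 (2001), pp. 475–494.

[20] Y. Xu and W. Yin, *A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion*, SIAM J. Imaging Sci., 6 (2013), pp. 1758–1789.

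[21] *Randomized block and parallel proximal linearization without mandatory sweeps*, arXiv:2612.27491, 2026.
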